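# Local maximizers of the smoothed modularity total variation have at most one free variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading community of a network can be sought by maximizing the smoothed modularity total variation $TV_Q^p$ over a box. Active-set methods for this problem rest on the expectation that many bounds are active at a solution. We ask how many are. For $1<p<2$, we prove that every local maximizer has at least $n-1$ of its $n$ variables at the bounds, provided the weights are integers and the maximum degree satisfies $\Delta^3\le c_p\operatorname{vol}G$. The number $n-1$, the exponent $3$ and the range of $p$ are all optimal. For arbitrary weighted networks, we show that thresholding any local maximizer costs only $O(\sum_i d_i^2/(\operatorname{vol}G)^2)$ in modularity.

**MSC subject classifications.** 90C26. 90C35. 91D30.

## 1 Introduction

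Continuous formulations make modularity maximization accessible to nonlinear programming. Their solutions, however, may leave nodes undecided between a community and its complement. The number of such nodes determines both the dimension in which an active-set method ends up working and the amount of rounding needed afterwards.

We first fix notation. Let $G$ be an undirected network on $V=\{1,\dots,n\}$ with nonnegative weight matrix $A$, no loops and no isolated nodes. Write $d_i$ for the degrees, $\Delta=\max_i d_i$, $\operatorname{vol}S=\sum_{i\in S}d_i$ and $v=\operatorname{vol}V$. Set
$$M_{ij}=\frac{d_id_j}{v}-A_{ij},\qquad M(S,T)=\sum_{i\in S,\,j\in T}M_{ij},$$
and define $A(S,T)$ likewise. The rows of $M$ sum to zero, and the modularity of $S$ is $Q(S)=M(S,V\setminus S)/v$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the exponent $p$ below.

**Definition 1** (Smoothed problem [3]). Maximize over $[0,1]^n$ the function
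$$f(x)=TV_Q^p(x)=\sum_{i<j}M_{ij}|x_i-x_j|^p .$$

Any box $[-a,b]^n$ reduces to this one by translation and scaling.

**Definition 2** (Free nodes and levels). The set of *free* nodes of $x$ is $F=\{i:0<x_i<1\}$. A *level* is a maximal subset $C\subseteq F$ on which $x$ takes a single value $x_C$.

For $p=1$ the problem is an exact relaxation of $\max_SQ(S)$ [3, 7, 9]. Cristofari, Rinaldi and Tudisco [3] expected good solutions to remain on the boundary of the box for $p>1$. On this basis they designed the active-set method FAST-ATVO, which they ran with $p=1.4$ and followed by optimal thresholding. We know of no earlier bound on the number of free variables.

Other continuous models behave differently. The Ginzburg–Landau relaxation [1] uses an added potential to push the variables towards the bounds. The case $p=2$ is two-class fractional modularity, whose optimum need not be attained at a vertex [6]. The results closest in method use second variations to restrict the support of local minimizers of interaction energies [2]. In that setting all pairs interact through the same potential, whereas here the signs of the interactions are set by an arbitrary graph.

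We obtain two results for $1<p<2$.

**1.** On every weighted network, optimal thresholding of any local maximizer $x$ gives a set with $Q(S)\ge f(x)/v-O(\sum_{i\in F}d_i^2/v^2)$ (Theorem 1).

**2.** If the weights are integers and $\Delta^3\le c_pv$, every local maximizer has at most one free node (Theorem 2). This is our main result. It covers all sufficiently large graphs of bounded degree, with no genericity or expansion assumption.

Section 2 derives a trace inequality from the second-order conditions and proves the first result. Section 3 proves the second, using a counting estimate established in Appendix A. Section 4 shows sharpness, and Section 5 concludes.

## 2 A trace inequality at local maximizers

Let $1<p<2$, $\alpha=p-1$ and $\beta=2-p$, and fix a local maximizer $x$. Put $\delta(t)=\min(t,1-t)$ and $\delta_i=\delta(x_i)$. Let $L$ be the symmetric matrix with zero row sums whose off-diagonal entries are
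$$L_{ij}=M_{ij}|x_i-x_j|^{-\beta}\ \text{ if }x_i\ne x_j,\qquad L_{ij}=0\ \text{ otherwise}.$$
For a node set $T$, let $\gamma(T)=-\sum_{i,j\in T,\,i\neq j}M_{ij}$.

**Lemma 1.**

(i) $\sum_jL_{ij}\ell(x_j)=0$ for all $i\in F$ and all affine $\ell$.

(ii) $w^\top Lw\ge0$ if $w$ vanishes outside $F$ and is constant on levels.

(iii) If $T$ is a subset of a level $C$, then $M(T,C\setminus T)\le0$ and $\gamma(T)\le\gamma(C)$. In particular, $\gamma(C)\ge0$ and $C$ induces a connected subgraph.

*Proof.* Parts (i) and (ii) are the first- and second-order conditions, since $f$ is smooth near $x$ along the directions in (ii). Next,
$$f(x+\varepsilon\mathbf 1_T)=f(x)+M(T,C\setminus T)\varepsilon^p+O(\varepsilon^2),$$
so $M(T,C\setminus T)\le0$. This says that $-\sum_{i\ne j}M_{ij}\sigma_i\sigma_j\le\gamma(C)$ for every $\sigma\in\{\pm1\}^C$. Average over the sign vectors equal to $1$ on $T$. ∎

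On $(0,1)$ define $g(t)=t(1-t)$, $\psi=g^{\alpha/2-1}$, $q(s,t)=s+t-2st$, and
$$N(s,t)=(1-t)s^\beta+t(1-s)^\beta-|s-t|^\beta,\qquad \omega(s,t)=\frac{q(s,t)\psi(s)\psi(t)}{|s-t|^{1+\alpha}} .$$
Note that $q\ge|s-t|$.

The next proof is a ground-state substitution, a device familiar from fractional Hardy inequalities [5]. It uses two known facts. First, $\iint|s-t|^\beta\chi(s)\chi(t)\le0$ whenever $\int\chi=0$ [8]. Second, if $\varphi$ is $\psi$ times an affine function, extended by zero outside $(0,1)$, then [4, Theorem 1]
$$\int_{\mathbb R}\frac{\varphi(s)-\varphi(t)}{|s-t|^{1+\alpha}}\,dt=0\qquad(0<s<1).\tag{1}$$

**Lemma 2.** For finitely many $t_i\in(0,1)$ and $c_i\in\mathbb R$, let $\chi(s)=\sum_ic_i(\mathbf 1_{t_i>s}-t_i)$. Then
$$\sum_{i,j}c_ic_j\,g(t_i)N(t_i,t_j)\ge\frac{\alpha\beta}4\iint\omega(s,t)\Big(\frac{\chi(s)}{\psi(s)}-\frac{\chi(t)}{\psi(t)}\Big)^2ds\,dt .$$

*Proof.* Let $\mu$ have mass $c_i$ at $t_i$, and masses at $0$ and $1$ chosen so that it annihilates affine functions. Then $\chi(s)=\mu((s,1])$ and $\int\chi=0$. The left side equals $-\frac12\iint(g(s)+g(t))|s-t|^\beta d\mu\,d\mu$. Write
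$$(g(s)+g(t))|s-t|^\beta=\Gamma-\tfrac{\beta}{2+\beta}|s-t|^{2+\beta},\qquad\Gamma=q|s-t|^\beta-\tfrac2{2+\beta}|s-t|^{2+\beta}.$$
Since
$$\iint|s-t|^{2+\beta}d\mu\,d\mu=-(2+\beta)(1+\beta)\iint|s-t|^\beta\chi(s)\chi(t)\ge0,$$
it suffices to evaluate the term with $\Gamma$.

Off the diagonal, $\partial_s\partial_t\Gamma=J:=\alpha\beta\, q\,|s-t|^{-1-\alpha}$. Set
$$\theta(s)=\tfrac d{ds}\big(\Gamma(0,s)-\Gamma(s,1)\big)=(1+\beta-2s)s^\beta+(\beta-1+2s)(1-s)^\beta.$$
Then
$$-\iint\Gamma\,d\mu\,d\mu=\iint_{s<t}J(s,t)(\chi(s)-\chi(t))^2+\int\theta\chi^2.\tag{2}$$
Indeed, direct integration gives (2) when $\mu$ is a difference of two unit point masses. Polarization extends it to all finitely supported measures of mass zero.

Applying (1) to $\varphi=q(s,\cdot)\psi$ gives
$$\int_0^1J(s,t)\Big(1-\frac{\psi(t)}{\psi(s)}\Big)dt=\alpha(1-2s)\big((1-s)^\beta-s^\beta\big)-2\beta\big((1-s)s^\beta+s(1-s)^\beta\big)=-\theta(s).$$
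The integrand is $O(|s-t|^{-\alpha}(1+\psi(t)))$, as one sees by separating the case $|s-t|\le\delta(s)/2$. It is therefore integrable on the square. Now insert into (2) the identity
$$(\chi(s)-\chi(t))^2=\psi(s)\psi(t)\Big(\frac{\chi(s)}{\psi(s)}-\frac{\chi(t)}{\psi(t)}\Big)^2+(\psi(s)-\psi(t))\Big(\frac{\chi(s)^2}{\psi(s)}-\frac{\chi(t)^2}{\psi(t)}\Big).$$
Its last term cancels $\int\theta\chi^2$. ∎

Let $U\subseteq F$ be a union of levels. On the vectors of Lemma 1(ii), we use the semi-inner product $\langle w,w'\rangle=w^\top Lw'$ and its seminorm $\|\cdot\|$. Define vectors $Y_s$ supported on $U$, and their energy, by
$$(Y_s)_i=\frac{\mathbf 1_{x_i>s}-x_i}{\psi(s)},\qquad\mathcal E=\frac{\alpha\beta}4\iint\omega(s,t)\|Y_s-Y_t\|^2ds\,dt.$$
Finally, let $\kappa(s,t)=-N(s,t)|s-t|^{-\beta}$.

**Proposition 1.** We have
$$\mathcal E+\sum_{C\subseteq U}g(x_C)\gamma(C)\le\sum_{i\in U}g(x_i)\Big[\frac{d_i^2}v+\sum_{j\in F\setminus U}M_{ij}\kappa(x_i,x_j)\Big].\tag{3}$$

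*Proof.* Let $i$ belong to a level $C\subseteq U$. Lemma 1(i) gives
$$\sum_{j\in V}L_{ij}N(x_i,x_j)=-M(i,V\setminus C)=M(i,C).$$
Since $N(x_i,0)=N(x_i,1)=0$, it follows that
$$\sum_{j\in U}L_{ij}N(x_i,x_j)=M(i,C)+\sum_{j\in F\setminus U}M_{ij}\kappa(x_i,x_j).$$
Multiply by $g(x_i)$ and sum over $i\in U$. The left side becomes at least $\mathcal E$ by Lemmas 1(ii) and 2, because a product of two positive semidefinite matrices, here indexed by the levels, has nonnegative trace. On the right, use $M(C,C)=\sum_{i\in C}d_i^2/v-\gamma(C)$. ∎

**Theorem 1.** Let $1<p<2$, let $x$ be a local maximizer on any weighted network, and let $S_t=\{i:x_i>t\}$. Then
$$\Big|\frac{f(x)}v-\int_0^1Q(S_t)\,6t(1-t)\,dt\Big|\lesssim\frac1{v^2}\sum_{i}d_i^2x_i(1-x_i).$$

*Proof.* Take $U=F$ and $\Phi(t)=3t^2-2t^3$, and put
$$k(s,t)=(s-t)^2-|s-t|^\beta|\Phi(s)-\Phi(t)|.$$
The difference to be estimated is $\frac1{2v}\sum_{i,j}L_{ij}k(x_i,x_j)$.

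The kernel $k$ vanishes at the four corners of the square. By Lemma 1(i), the sum is therefore unchanged if, in each variable, we subtract from $k$ its affine interpolant at $0$ and $1$. Hence
$$\sum_{i,j}L_{ij}k(x_i,x_j)=\iint\partial_s\partial_tk\;\psi(s)\psi(t)\langle Y_s,Y_t\rangle .$$
From $|\Phi(s)-\Phi(t)|=|s-t|(3g(s)+3g(t)+(s-t)^2)$ we get
$$|\partial_s\partial_tk|\lesssim1+(g(s)+g(t))|s-t|^{-\alpha}.$$
Thus $\int|\partial_s\partial_tk|\psi(t)\,dt\lesssim1$, and the sum is $O(\int\psi\|Y\|^2)$. Since $\int\psi Y=0$ and $\omega(s,t)\ge\psi(s)\psi(t)$, we have $\int\psi\|Y\|^2\lesssim\mathcal E$. Apply (3). ∎

## 3 The active set of a local maximizer

**Theorem 2.** For each $p\in(1,2)$ there is $c_p>0$ with the following property. If $G$ has integer weights and $\Delta^3\le c_pv$, then every local maximizer of $TV_Q^p$ on $[0,1]^n$ has at most one free node.

The proof finds two free nodes $a,b$ for which the fractions of incident weight going into a certain set differ by a positive amount $O(\Delta/v)$. Distinct fractions with denominators $d_a$ and $d_b$ cannot be this close.

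In this section and in the appendix, the weights are integers and $\Delta^3/v$ is sufficiently small. The notation $o(\cdot)$ refers to $\Delta^3/v\to0$ with $p$ fixed, uniformly in $G$ and $x$. We put $\eta=\Delta^2/v=o(1)$.

### 3.1 Elementary kernel estimates

**Lemma 3.** We have $\kappa(s,t)=\kappa(1-s,1-t)$, and:

(i) $\kappa(s,t)\le1-t$ for $s<t$, and hence always $\kappa(s,t)\le\min(1,\delta(t)/\delta(s))$.

(ii) $\kappa(s,t)\le1-(\delta(s)/|s-t|)^\beta$.

(iii) $|\kappa(s,t)|\lesssim\delta(t)/\delta(s)$ if $\delta(t)\le\delta(s)/2$.

(iv) For some $\varepsilon_0=\varepsilon_0(p)\in(0,1/8]$, we have $\kappa(s,t)\gtrsim1-t$ if $s\le2\varepsilon_0t$.

*Proof.* Parts (i) and (ii) follow from $1-\kappa=\big((1-t)s^\beta+t(1-s)^\beta\big)/|s-t|^\beta$. In (iii) we may assume $t\le1/2$, and this quotient is then $1+O(t/s)$. For (iv), put $\sigma=s/(t-s)$. Then
$$\kappa=1-(1-t)\sigma^\beta-t^\alpha(1+\sigma(1-t))^\beta\ge(1-t)(\alpha-\sigma^\beta-\sigma).\qquad∎$$

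Let $Z(s)=s^\alpha+(1-s)^\alpha\in[1,2]$, and let
$$u_s(y)=\frac{s^\alpha+\operatorname{sign}(y-s)|y-s|^\alpha}{Z(s)}.$$
This is the distribution function on $[0,1]$ with density $\alpha|y-s|^{-\beta}/Z(s)$. It satisfies
$$1-u_s(y)=u_{1-s}(1-y),\qquad\tfrac\alpha2s^{-\beta}y\le u_s(y)\le s^{-\beta}y\quad(0\le y\le s).\tag{4}$$
Stationarity at a free node $i$ reads $\sum_jM_{ij}u_{x_i}(x_j)=0$.

**Lemma 4.** Let $0<s<t<1$ with $s\le1/2$. Put $\Omega=[0,1]$ if $t\ge1/2$, and $\Omega=[0,t]$ otherwise. Then $u_s\ge u_t$ on $\Omega$.

If moreover $t-s\ge\varepsilon s$, then, with constants depending also on $\varepsilon$,
$$u_s(y)-u_t(y)\gtrsim s^\alpha(1-y)\quad(y\in\Omega,\ y\ge s),$$
and $u_s(t)-u_t(t)\gtrsim(1-t)^\alpha$ when $t\ge1/2$.

*Proof.* The function
$$z(s)=s^\beta Z(s)=1+(1-s)^\alpha\big(s^\beta-(1-s)^\beta\big)$$
increases to $1$ on $(0,1/2]$ and is at least $1$ afterwards. Hence, for $y<s$,
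$$\frac{u_t'(y)}{u_s'(y)}=\frac{z(s)}{z(t)}\Big(\frac{1-y/s}{1-y/t}\Big)^\beta\le1.\tag{5}$$
Put $\sigma=s^\alpha+(t-s)^\alpha-t^\alpha\ge(2-2^\alpha)\min(s,t-s)^\alpha$. We have $u_s(t)=(t^\alpha+\sigma)/Z(s)$ and $Z(s)\le Z(t)+\sigma$, so
$$u_s(t)-u_t(t)\gtrsim\sigma(1-t)^\alpha.$$
The difference $u_s-u_t$ is concave on $[s,t]$, so it is nonnegative on $[0,t]$. If $t\ge1/2$, applying (5) to the pair $(1-t,1-s)$ covers $[t,1]$.

Now let $t-s\ge\varepsilon s$. The ratio (5) is bounded away from $1$ on $[s/2,s]$, so $u_s(s)-u_t(s)\gtrsim s^\alpha$. Also $\sigma\gtrsim s^\alpha$, and concavity gives the bound on $[s,t]$.

If $t\ge1/2$, then $t-s\gtrsim1$, and reflection gives $u_s(t)-u_t(t)\gtrsim(1-t)^\alpha$. Finally, $z(1-s)-z(1-t)\ge2\beta s^\alpha(t-s)$. The reflected form of (5) thus gives $u_s-u_t\gtrsim s^\alpha(1-u_t)\gtrsim s^\alpha(1-y)$ on $[t,1]$. ∎

### 3.2 Free nodes with weak interactions

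Call a node *central* if $\delta_i\ge\varepsilon_0$. Call an edge *long* if one end has value below $\varepsilon_0$ and the other has value above $1-\varepsilon_0$. For $i\in U$ set
$$\lambda_i^U=\sum_{j\in U,\ ij\text{ not long}}A_{ij}\min(1,\delta_j/\delta_i),\qquad\Pi_i^U=\sum_{j\in U}d_j\min(1,\delta_j/\delta_i).$$
These measure the interaction of $i$ with $U$ through the edges and through the null model.

**Proposition 2.** Let $U\subseteq F$ be a nonempty union of levels, and let $\rho_i\ge d_i^2/v$ be upper bounds for the brackets in (3). Suppose that $\rho_i\le O(\Delta d_i/v)+e_i$, where the $e_i\ge0$ vanish at noncentral nodes and $\sum_ie_i\le\eta$.

Then $\sum_{i\in U}d_i\delta_i\lesssim\Delta$. Moreover, there is a set $U^\circ\subseteq U$, containing the central nodes of $U$ and those that maximize $\delta_i$ in $U$, such that:

(i) $\sum_{i\in U^\circ}\lambda_i^U=o(\eta)$, and $\Pi_i^U\lesssim\Delta$ for every $i\in U^\circ$.

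(ii) Some $i\in U^\circ$ satisfies $\lambda_i^U=o(\rho_i)$ and $d_i\Pi_i^U\lesssim v\rho_i$.

*Proof.* See Appendix A. ∎

Edges have weight at least one. So if $i\in U^\circ$ is joined to $j\in U$ by an edge that is not long, then $\delta_j=o(\delta_i)$. In particular, $i$ is alone in its level, by Lemma 1(iii).

### 3.3 Proof of Theorem 2

Suppose that $|F|\ge2$.

*Step 1: the node $b$.* Apply Proposition 2 to $F$ with $\rho_i=d_i^2/v$, and let $h$ be the node given by (ii). Replacing $x$ by $\mathbf 1-x$ if necessary, assume $x_h\ge1/2$.

- **Case I.** Some free node has value below $1/2$. Put $b=h$ and $U^+=\{j\in F:x_j\ge1/2\}$.
- **Case II.** There is no such node. Reflect $x$ again, so that all free values are at most $1/2$. Let $b$ be the free node of largest value. It lies in $F^\circ$ and is therefore unique. Put $U^+=\{b\}$.

In both cases $b\in F^\circ$, and $U^-=F\setminus U^+$ is nonempty. Also
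$$D:=\sum_{j\in U^+}d_j(1-x_j)\lesssim\Delta.$$
Let $S=U^+\cup\{j:x_j=1\}$ and $r_i=A(i,S)/d_i$. For $i\in F$ define
$$\xi_i^-=\frac1{d_i}\sum_{j\in U^-}A_{ij}u_{x_i}(x_j),\qquad\xi_i^+=\frac1{d_i}\sum_{j\in U^+}A_{ij}\big(1-u_{x_i}(x_j)\big).$$

*Step 2: the node $a$.* For $i\in U^-$, (4) gives $d_i\xi_i^+\asymp\sum_{j\in U^+}A_{ij}(1-x_j)$.

If $i$ is not central, each neighbour $j\in U^+$ satisfies $x_i\le2\varepsilon_0x_j$. This holds in Case I because $x_j\ge1/2$, and in Case II because $\lambda_b^F=o(1)$. Lemma 3(iv) then gives
$$\sum_{j\in U^+}A_{ij}\kappa(x_i,x_j)\gtrsim d_i\xi_i^+.\tag{6}$$
If $i$ is central, each such neighbour has $1-x_j=\delta_j=o(1)$. The sum in (6) is then $O(d_i\xi_i^+)$ by Lemma 3(iii), and $d_i\xi_i^+\lesssim\lambda_i^F$.

Proposition 2 therefore applies to $U^-$ with $\rho_i=d_i(d_i+D)/v+e_i$. Here $e_i$ is a constant multiple of $d_i\xi_i^+$ at central nodes and is zero elsewhere. Let $a\in U^-$ be the node given by (ii).

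Subtracting the stationarity equations at $a$ and $b$ yields
$$r_a-r_b=P+\xi_a^++\xi_b^--\xi_a^--\xi_b^+,\qquad P=\frac1v\sum_{j\in F}d_j\big(u_{x_a}(x_j)-u_{x_b}(x_j)\big).\tag{7}$$
Every term of $P$ is nonnegative by Lemma 4. For $i\in\{a,b\}$, inequality (3) with $U=\{i\}$ gives
$$\sum_{j\in F\setminus\{i\}}A_{ij}\kappa(x_i,x_j)\le\frac{d_i}v\Big(d_i+\sum_{j\in F\setminus\{i\}}d_j\kappa(x_i,x_j)\Big).\tag{8}$$

*Step 3: $d_ad_b(r_a-r_b)<1$.* By (4), $P\le(\Pi_a^{U^-}+\Pi_b^F)/v\lesssim\Delta/v$. By Lemma 3(i), the right side of (8) is at most $d_a(\Pi_a^{U^-}+D)/v$ for $i=a$, and at most $d_b\Pi_b^F/v$ for $i=b$. Both bounds are $O(\eta)$.

We claim that $d_a\xi_a^+\lesssim\eta$. If $a$ is central, this follows from Step 2. Otherwise it follows from (6) and (8), since the neighbours in $U^-$ contribute $O(\lambda_a^{U^-})=o(\eta)$ to the left side of (8), by Lemma 3(iii).

Similarly, $d_b\xi_b^-\lesssim\eta$. The edges that are not long contribute $O(\lambda_b^F)$ both to $d_b\xi_b^-$ and to the left side of (8). On a long edge $bj$, we have $u_{x_b}(x_j)\le2x_j\lesssim\kappa(x_b,x_j)$ by Lemma 3(iv).

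Thus (7) gives $d_ad_b(r_a-r_b)\le O(\Delta^3/v)<1$.

*Step 4: $r_a>r_b$.* By (4) and the choice of $a$,
$$\xi_a^-\le x_a^\alpha\lambda_a^{U^-}/d_a=o\big(x_a^\alpha(d_a+D)/v+\xi_a^+\big).\tag{9}$$
Likewise,
$$\xi_b^+=o(\delta_b^\alpha d_b/v)\ \text{ in Case I},\qquad\xi_b^+=0\ \text{ in Case II}.\tag{10}$$

Suppose first that $x_b-x_a<\varepsilon x_a$, where $\varepsilon=\varepsilon(p)\le1/10$ is chosen below. In Case I both nodes are central and $\Pi_b^F\lesssim d_b$. In Case II they are not adjacent, so $e_a=0$ and $\Pi_a^{U^-}\lesssim d_a+d_b$. In either case, for $i\in\{a,b\}$, no edge at $i$ is long, and
$$\delta_i\asymp x_a,\qquad\lambda_i^F=o(1),\qquad\Pi_i^F\lesssim d_a+d_b,\qquad D\lesssim d_b.$$
Let $\Xi=\xi_a^++\xi_a^-+\xi_b^++\xi_b^-$. The lower bound in (4) gives $\lambda_i^F/d_i\lesssim x_a^{-\alpha}\Xi$.

Divide (8) by $d_i$ and add the inequalities for $a$ and $b$. Use Lemma 3(ii) for the pair $a,b$, and parts (i) and (iii) for the other terms. This gives
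$$(2\varepsilon)^{-\beta}\,\frac{d_a+d_b}v\lesssim\frac{d_a+d_b}v+x_a^{-\alpha}\Xi,$$
with a constant independent of $\varepsilon$. Fix $\varepsilon$ so small that this forces $\Xi\ge x_a^\alpha(d_a+d_b)/v$. By (9) and (10), $\xi_a^-+\xi_b^+=o(\Xi)$, so (7) is positive.

Suppose now that $x_b-x_a\ge\varepsilon x_a$. Lemma 4 gives $P\gtrsim x_a^\alpha(d_a+D)/v$, and in Case I also $P\gtrsim\delta_b^\alpha d_b/v$. Hence $\xi_a^-+\xi_b^+=o(P+\xi_a^+)$, and (7) is again positive.

Steps 3 and 4 place the integer $d_ad_b(r_a-r_b)$ strictly between $0$ and $1$, a contradiction. ∎

**Corollary 1.** Under the assumptions of Theorem 2, there are finitely many local maximizers. Suppose one of them has a free node $i$, and put $S=\{j:x_j=1\}$, $B_1=-M(i,S)$ and $B_0=d_i^2/v-B_1$. Then $B_0,B_1>0$ and
$$x_i=\big(1+(B_0/B_1)^{1/(p-1)}\big)^{-1}.$$
If $G$ is $d$-regular and $d$ divides $n$, every local maximizer is a vertex of the box.

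*Proof.* As a function of $x_i$, the objective is a constant minus $B_0x_i^p+B_1(1-x_i)^p$. Stationarity and $B_0+B_1>0$ give the signs and the formula, and hence finiteness. In the regular case, $nB_1/d$ would be an integer in $(0,1)$. ∎

## 4 Examples

In the first three examples, $V_0$ and $V_1$ are disjoint cycles, with $x=0$ on $V_0$ and $x=1$ on $V_1$. Each cycle has volume greater than $v/3$, and each of its nodes has at most one neighbour outside it. Thus $\nabla_if\ge p\,d_i(\operatorname{vol}V_0/v-1/3)>0$ on $V_1$, and similarly $\nabla_if<0$ on $V_0$. It is therefore enough to check local maximality in the remaining variables.

**One free node occurs.** Join a single extra node to one node of each of two equal long cycles. As a function of its value $t$, the objective is a constant minus $\frac2v(t^p+(1-t)^p)$. This is maximal at $t=1/2$.

**The exponent 3 is optimal.** Let $1<p<2$ and let $k$ be large. Join a node $a$ to $k$ nodes of $V_0$ and $k+1$ nodes of $V_1$. Join a node $b$ to $k+1$ further nodes of $V_0$ and $k+2$ further nodes of $V_1$. For $S=V_1\cup\{b\}$, we have $r_a-r_b=1/(d_ad_b)$.

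Given a small constant $\theta>0$, choose the cycle lengths so that
$$\theta k^3\le v\le2\theta k^3,\qquad r_b<\operatorname{vol}S/v<r_a.$$
This is possible because moving a node of degree two between the cycles changes $\operatorname{vol}S/v$ by $2/v<r_a-r_b$.

Put $x_a=s$, $x_b=1-t$ and $e=-M(a,S)$, so that $0<e\le\theta d_a^2/v$. Then
$$\frac1p\,\partial_sf=eZ(s)-\frac{d_a^2}vs^\alpha+\frac{d_ad_b}v\big((1-s)^\alpha-(1-s-t)^\alpha\big).$$
On $[0,\varepsilon]^2$ this is positive at $s=0$. At $s=\varepsilon$ it is at most $\frac{d_a^2}v(2\theta-\varepsilon^\alpha+4\varepsilon)$, which is negative for suitable small $\varepsilon$ and $\theta$ depending on $p$. The same argument applies to $t$. The maximum over the square is thus interior, giving a local maximizer with two free nodes while $\Delta^3\le27v/\theta$.

**Both theorems fail for $p\ge2$.** Take two cycles of length $k$ and join corresponding nodes by paths of length two. Then $\Delta=3$ and $v=8k$. In the $k$ middle variables $y_j$, the objective is a constant plus
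$$-\frac14\sum_j\big(y_j^p+(1-y_j)^p\big)+\frac1{2k}\sum_{j<l}|y_j-y_l|^p.$$
The point $y\equiv1/2$ is stationary. For $p>2$ its Hessian is negative definite. For $p=2$ the expression is a constant minus $\frac1{2k}\big(\sum_j(y_j-\frac12)\big)^2$. We obtain a local maximizer with $n/3$ free nodes and $f/v\ge1/8$. Both of its nontrivial threshold sets have modularity $7/64$.

**Theorem 2 fails for $p=1$.** Take $2k+1$ disjoint edges. Unions of $k$ or of $k+1$ edges maximize $Q$. Give $k$ edges the value $0$, another $k$ the value $1$, and the last edge the value $1/2$. This is a global maximizer with two free nodes.

## 5 Conclusions

For $1<p<2$, smoothing the modularity total variation keeps all local maximizers on the edges of the box, as long as the degrees stay below a small multiple of $(\operatorname{vol}G)^{1/3}$. This gives a precise form to the expectation behind the active-set method of [3]. That method is only guaranteed to reach stationary points, and in this regime Theorem 2 shows that any output with two free variables can be improved locally.

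We have not estimated $c_p$. For networks with large hubs, Theorem 1 still applies, but the largest possible number of free nodes remains open.

## Appendix A. Counting free nodes

We bound the volume of the free nodes by showing that integer edge counts cannot follow the null model at all scales. Put
$$m=\tfrac12v^{1/3},\qquad H(z)=\frac{mz^2}{v(m+z)}\asymp\frac{z\min(z,m)}v.$$
The function $H$ is increasing and convex, and $\Delta=o(m)$.

**Lemma 5.** A level $C$ with $|C|\ge2$ satisfies $\gamma(C)\ge1$ and $\gamma(C)\gtrsim H(\operatorname{vol}C)$.

*Proof.* Choose a connected set $T\subseteq C$ with $k=\min(|C|,\lfloor v/(2\Delta^2)\rfloor)\ge2$ nodes. By Lemma 1(iii),
$$\gamma(C)\ge\gamma(T)\ge2(k-1)-k^2\Delta^2/v\ge k/2.$$
Moreover, $k\gtrsim\operatorname{vol}C/\Delta^2\ge m\operatorname{vol}C/v$. ∎

**Lemma 6.** Split a node set $T_0$ recursively, each time into two nonempty parts $T',T''$, and let $C$ range over the final parts. Then
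$$H(\operatorname{vol}T_0)\lesssim\Sigma:=\sum_{\text{splits}}|M(T',T'')|+\sum_CH(\operatorname{vol}C).$$

*Proof.* The number $|M(T',T'')|$ is at least the distance from $\operatorname{vol}T'\operatorname{vol}T''/v$ to $\mathbb Z$. Inside a part $T$ of volume at most $2m$, all these quotients are at most $1/2$. Expanding $(\operatorname{vol}T)^2$ shows that the subtree of $T$ contributes at least $(\operatorname{vol}T)^2/(3v)$ to $\Sigma$. This settles the case $\operatorname{vol}T_0\le m$.

Otherwise, call a part *heavy* if its volume exceeds $m$. A minimal heavy part $T$ is either final or has volume at most $2m$. Its subtree therefore contributes at least $m\operatorname{vol}T/(3v)$. If there are $n_0$ such parts, then $n_0m^2/v\lesssim\Sigma$.

The splits with exactly one heavy child form fewer than $2n_0$ maximal chains. To treat them, let
$$\mathcal F=\{vk/l:k,l\in\mathbb Z,\ 1\le l\le m\}.$$
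Distinct points of $\mathcal F$ are at least $v/m^2=8m$ apart. A split into volumes $z>m$ and $l\le m$ contributes at least $(l/v)\operatorname{dist}(z,\mathcal F)$. This is at least $lm/v$ unless $[z,z+l]\subseteq\mathcal F+[-m,2m]$.

Along a chain, the intervals $[z,z+l]$ tile an interval of some length $\mu$. The exceptional ones have total length at most $3\mu/8+6m$. So the chain contributes at least $(m/v)(5\mu/8-6m)$.

Finally, $\operatorname{vol}T_0$ is the sum of the lengths $\mu$ and the volumes of the minimal heavy parts. Hence $m\operatorname{vol}T_0/v\lesssim\Sigma+n_0m^2/v\lesssim\Sigma$. ∎

### A.1 Estimates on one scale

Identify an interval $I$ with the node set $\{i\in U:x_i\in I\}$. Then
$$\mathbf 1_{(s,t]}=\psi(s)Y_s-\psi(t)Y_t.\tag{11}$$
Partition $(0,1)$ into *cells*: the intervals $(2^{-k-1},2^{-k}]$ for $k\ge1$ and their mirror images, with $1/2$ assigned to the left. Let $\delta_W$ be the length of a cell $W$, and let $W^*$ be the concentric interval of twice that length.

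Let $\mathcal E_W$ be the part of $\mathcal E$ coming from $W^*\times W^*$, so that $\sum_W\mathcal E_W\lesssim\mathcal E$. Let $y_W^2$ be the mean of $\|Y_s\|^2$ on $W^*$. For $0<r\le1/4$ put
$$\mathcal D_W(r)=\iint\big|M\big((t-\ell,t],(t,t+\ell]\big)\big|\,\frac{d\ell\,dt}{\ell^2},$$
integrated over $0<\ell\le r\delta_W$ and $[t-\ell,t+\ell]\subseteq W^*$.

**Lemma 7.** With $\delta=\delta_W$:

(a) $y_W^2\lesssim\mathcal E_W+\delta(\operatorname{vol}W)^2/v$.

(b) $\delta\,\mathcal D_W(r)\lesssim\mathcal E_W+r^{1+\beta}y_W^2$.

(c) $\delta H(\operatorname{vol}W)\lesssim\mathcal E_W+\delta\sum_{C\subseteq W^*}H(\operatorname{vol}C)$, where $C$ ranges over levels.

*Proof.* On $W^*$ we have $\psi\asymp\delta^{\alpha/2-1}$ and $|\psi'|\lesssim\psi/\delta$. On $W^*\times W^*$ we have $\omega\asymp\delta^{-\beta}|s-t|^{\beta-2}\gtrsim\delta^{-2}$.

(a) Let $\bar Y$ be the mean of $Y$ on $W^*$. The mean of $\|Y_s-\bar Y\|^2$ is $O(\mathcal E_W)$. Choose $s_1<s_2<s_3<s_4$ in $W$, at least $\delta/7$ apart, with $\|Y_{s_k}-\bar Y\|^2\lesssim\mathcal E_W$. Put
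$$w=\frac{\mathbf 1_{(s_1,s_2]}}{\psi(s_1)-\psi(s_2)},\qquad w'=\frac{\mathbf 1_{(s_3,s_4]}}{\psi(s_3)-\psi(s_4)}.$$
The denominators have the same sign and size $\asymp\delta^{\alpha/2-1}$. By (11), both vectors are within $O(\mathcal E_W^{1/2})$ of $\bar Y$. Since $M_{ij}\le d_id_j/v$, we have $\langle w,w'\rangle\le O(\delta(\operatorname{vol}W)^2/v)$. Now use $\|w\|^2\le\|w-w'\|^2+2\langle w,w'\rangle$.

(b) For $0\le a,b\le\ell$,
$$(a+b)^\beta=(2\ell)^\beta-\beta\int_a^\ell(\sigma+\ell)^{\beta-1}d\sigma-\beta\int_b^\ell(\sigma'+\ell)^{\beta-1}d\sigma'-\alpha\beta\int_a^\ell\!\!\int_b^\ell(\sigma+\sigma')^{\beta-2}d\sigma'd\sigma.$$
Take $a=t-x_i$ and $b=x_j-t$, multiply by $L_{ij}$, and sum over the two intervals. With $n_t(\sigma)=\|\mathbf 1_{(t-\sigma,t]}\|^2+\|\mathbf 1_{(t,t+\sigma]}\|^2$, the Cauchy–Schwarz inequality gives
$$\big|M\big((t-\ell,t],(t,t+\ell]\big)\big|\lesssim\ell^\beta n_t(\ell)+\int_0^\ell\sigma^{\beta-1}n_t(\sigma)\,d\sigma.$$
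Therefore
$$\mathcal D_W(r)\lesssim\iint_{s,t\in W^*,\ 0<t-s\le r\delta}(t-s)^{\beta-2}\|\mathbf 1_{(s,t]}\|^2.$$
By (11),
$$\|\mathbf 1_{(s,t]}\|^2\lesssim\delta^{\alpha-2}\big(\|Y_s-Y_t\|^2+(t-s)^2\delta^{-2}\|Y_s\|^2\big).$$
Integrating gives (b).

(c) Take a uniformly shifted grid of mesh $2^{-\theta}r\delta$, with $\theta$ uniform in $[0,1]$. At most $3/r$ of its intervals meet $W$, and these lie in $W^*$. Bisect them repeatedly until the levels are separated.

The midpoints and half-lengths $(t,\ell)$ of the bisected intervals have intensity at most $d\ell\,dt/(2\ell^2\ln2)$. So for some grid, the sum of $|M(T',T'')|$ over all splits is $O(\mathcal D_W(r))$.

Choose $r=r_0m/(m+\operatorname{vol}W)$ with $r_0\le1/4$. By convexity, the values of $H$ at the volumes of the grid intervals sum to at least $r(\operatorname{vol}W)^2/(4v)$. Lemma 6, (a) and (b) now give
$$\delta r\frac{(\operatorname{vol}W)^2}v\lesssim\mathcal E_W+\delta r^{1+\beta}\frac{(\operatorname{vol}W)^2}v+\delta\sum_{C\subseteq W^*}H(\operatorname{vol}C).$$
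For a small constant $r_0$, the middle term is absorbed by the left side, which equals $r_0\delta H(\operatorname{vol}W)$. ∎

### A.2 Proof of Proposition 2

*Volumes.* Put $R=\sum_{i\in U}\delta_i\rho_i$ and $\tau=R/\eta$. The left side of (3) is at most $R$. For singleton levels we have $H(d_i)\le\rho_i$, and Lemma 5 covers the other levels. Summing Lemma 7(c) therefore gives $\sum_W\delta_WH(\operatorname{vol}W)\lesssim R$. That is,
$$\sum_{\operatorname{vol}W\le m}\delta_W(\operatorname{vol}W)^2\lesssim\Delta^2\tau,\qquad\sum_{\operatorname{vol}W>m}\delta_W\operatorname{vol}W\lesssim\frac{\Delta^2\tau}m=o(\Delta\tau).\tag{12}$$
Each $W^*$ is covered by three cells of comparable length. By Cauchy–Schwarz, for every $t>0$,
$$\sum_{\delta_W\le t}\delta_W\operatorname{vol}W^*\lesssim\Delta\sqrt{t\tau}+o(\Delta\tau).\tag{13}$$
Let $\delta_*=\max_{i\in U}\delta_i$. The assumption on $\rho$, together with (13), gives $\tau\lesssim\sqrt{\delta_*\tau}+o(\tau)+\delta_*$. Hence $\tau\lesssim\delta_*$ and $\sum_{i\in U}d_i\delta_i\lesssim\Delta$.

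Call $W$ a *core* cell if $\delta_W\ge\varepsilon_1\tau$, and let $U^\circ$ consist of the nodes in core cells. For a small constant $\varepsilon_1$, this set contains the required nodes. By (13), we may also choose $\varepsilon_1$ so that
$$\sum_{i\in U^\circ}\delta_i\rho_i\ge R/2.\tag{14}$$

By (12), core cells and their neighbouring cells have volume at most $m$, and $\sum_{W\text{ core}}\operatorname{vol}W^*\lesssim\Delta$. Together with (13), this gives $\Pi_i^U\lesssim\Delta$ on $U^\circ$. Furthermore,
$$\sum_{W\text{ core}}\sum_{W'}\min(\delta_W,\delta_{W'})\operatorname{vol}W^*\operatorname{vol}W'^*\lesssim\Delta^2\tau=vR.\tag{15}$$
To see this, split the enlarged intervals into cells. Cells of volume greater than $m$ contribute $O(\Delta)\cdot o(\Delta\tau)$. For the others, use the first bound in (12) and the fact that the matrix $\min(\delta_W,\delta_{W'})/\sqrt{\delta_W\delta_{W'}}$ has bounded row sums.

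*Edges.* Consider an edge $ij$ that is not long, with $i$ in a core cell $W$, $j\in W'$, and $\delta':=\delta_{W'}\le\delta:=\delta_W$. By Lemma 7(a) and (12), $y_W^2\lesssim R$. Also $R=\eta\tau=o(\delta)$.

We claim that $\sigma:=|x_i-x_j|>\delta/8$. If $\sigma=0$, then Lemma 5 and (3) give $R\gtrsim\delta$, which is impossible. If $0<\sigma\le\delta/8$, take $t$ between $x_i$ and $x_j$ and $\sigma<\ell\le2\sigma$. Then
$$\big|M\big((t-\ell,t],(t,t+\ell]\big)\big|\ge1-O(\eta)\ge\tfrac12.$$
Thus $\mathcal D_W(1/4)\ge1/4$, and Lemma 7(b) again gives $R\gtrsim\delta$. This proves the claim.

Because the edge is not long, $|s-t|\lesssim\delta$ on $W^*\times W'^*$. Hence $\omega\gtrsim\delta^{-\alpha}(\delta\delta')^{\alpha/2-1}$ there, and
$$y_{W'}^2\lesssim y_W^2+(\delta/\delta')^{\alpha/2}\mathcal E\lesssim(\delta/\delta')^{\alpha/2}R.$$
By Markov's inequality, we can cover $W$ by $O(1)$ intervals $I\subseteq W^*$ of length at most $\delta/32$ whose endpoints satisfy $\|Y_s\|\lesssim y_W$. Then $\|\mathbf 1_I\|\lesssim\delta^{\alpha/2-1}y_W$ by (11). Cover $W'$ by intervals $J$ in the same way.

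If $I$ and $J$ are joined by an edge that is not long, the claim shows that all distances between them are $\asymp\delta$. So
$$A(I,J)\lesssim\operatorname{vol}I\operatorname{vol}J/v+\delta^\beta\|\mathbf 1_I\|\,\|\mathbf 1_J\|.$$
The total weight $e(W,W')$ of such edges between $W$ and $W'$ therefore satisfies
$$\delta'e(W,W')\lesssim\delta'\,\frac{\operatorname{vol}W^*\operatorname{vol}W'^*}v+\Big(\frac{\delta'}\delta\Big)^{\alpha/4}R.\tag{16}$$

By (15), the right side is $O(R)$. Since $e(W,W')$ is an integer, it vanishes unless $\delta'\lesssim R=\eta\tau$. Sum (16) over these cells $W'$ and over the core cells $W$. Using (13), we obtain
$$\sum_{i\in U^\circ}\delta_i\lambda_i^U\lesssim\frac\Delta v\big(\Delta\tau\sqrt\eta+o(\Delta\tau)\big)+\eta^{\alpha/4}R=o(R).$$
As $\delta_i\gtrsim\tau$ on $U^\circ$, part (i) follows.

Finally, (15) gives $\sum_{i\in U^\circ}\delta_id_i\Pi_i^U\lesssim vR$. Choose $i\in U^\circ$ at random with probability proportional to $\delta_i\rho_i$. By (14), the mean of $\lambda_i^U/\rho_i$ is $o(1)$, and the mean of $d_i\Pi_i^U/(v\rho_i)$ is $O(1)$. By Markov's inequality, at some node both ratios are at most three times their means. This proves (ii). ∎
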